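# Approximating the Linear Programming Relaxations for Broadcast Scheduling in Subquadratic Time without Extra Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server broadcasts one of $n$ pages per time slot and must minimize the average response time of requests that are known in advance. The known polylogarithmic approximations at speed 1 all begin by solving a linear program, and the known fast method for that program violates its constraints. We give a randomized combinatorial algorithm that finds an exactly feasible solution within a factor $1+\epsilon$ of the LP optimum. For fixed $\epsilon$ it uses $\tilde O(N\sqrt n)$ real arithmetic operations in expectation, where $N$ counts pages, time slots and distinct requests. An $O(\log^3N)$-approximate 1-speed schedule follows within the same bound. We also show that solving the relaxation exactly is as hard as deciding the feasibility of an arbitrary linear program.

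**Key words:** scheduling, broadcasting, approximation algorithms, linear programming, coordinate descent

## 1 Introduction

A server holds $n$ pages and transmits one of them in each time slot. Clients ask for pages at known times, and one transmission satisfies all clients who are waiting for that page. The goal is a schedule that *minimizes the average response time*. The problem is NP-hard [7].

Kalyanasundaram et al. [13] introduced a flow relaxation (LP1), and Gandhi et al. [9] an assignment relaxation (LP2). Both used them to obtain constant approximations with a faster server, and speed 2 is enough to match the optimum [10]. Khuller and Kim [14] proved that the two relaxations have the same value. At speed 1, rounding this LP gives ratios $O(\sqrt n)$ [2], $O(\log^2n/\log\log n)$ [4] and $\tilde O(\log^{1.5}n)$ [3]. There are online algorithms that avoid the LP [5, 11], but they need extra speed.

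Khuller and Kim also considered the cost of solving the LP. They noted that it is not a min-cost flow problem, and they applied Young's packing and covering algorithm [20] instead. That method meets the constraints only up to a relative error $\delta$, at a cost that grows as $1/\delta^2$. Because of the error, they obtain a 3-speed schedule but not a 2-speed one.

At speed 1 such an error is much more harmful. Let $1/n\le\delta\le1/4$. Request about $\sqrt{\delta n}$ pages at time 0, and then one new page at each step until all $n$ have appeared. The optimal average is $\Omega(\sqrt{\delta n})$, but it falls to $O(1)$ if slots have capacity $1+\delta$. So a solver of this kind must be run with $\delta=O(1/n)$ even to estimate the optimum within a constant factor.

We ask whether a fast algorithm can avoid violating any constraint. Let $N$ be the number of pages plus the number of time steps plus the number of distinct requests. Let $\lambda\ge1$ be the average response time of the LP optimum. The algorithms below are randomized, and their time is counted in operations on real numbers.

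- A feasible solution of cost at most $1+\epsilon$ times the LP optimum can be found in expected time $\tilde O(N(1+\sqrt n/\lambda))$, where $\tilde O$ hides logarithms and powers of $1/\epsilon$ (Theorem 7). This is always $\tilde O(N^{3/2})$, and it is nearly linear when $\lambda\ge\sqrt n$. The existing rounding schemes, including the 2-speed ones, apply to this solution.
- A 1-speed schedule with average response time $O(\lambda+\log^3N)$ can be found in the same time (Theorem 8).
- Feasibility of a general linear program reduces, with linear blow-up in size, to solving the relaxation exactly (Theorem 10).

We know of no earlier subquadratic algorithm with a polylogarithmic ratio at speed 1. Our ratio is weaker than that of [3], so the gain in Theorem 8 is in running time. We leave open whether nearly linear time is possible for every $\lambda$.

The main difficulty is that the broadcasts of one page constrain each other along the whole time line. Bansal et al. [4, 3] break this dependence when rounding, by cutting a *known* fractional solution into blocks. We show that any feasible solution, however poor, yields cuts that also suit its average with the *unknown* optimum. The resulting problem consists of small independent choices coupled only by capacities. We solve it with penalties by accelerated coordinate descent [16, 8], and then repair the violations locally. Each such round roughly halves the distance to the optimum.

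## 2 Broadcast Scheduling Problem

There are $r^p_t$ requests for page $p$ at time $t$, for $1\le p\le n$ and integers $0\le t\le T$. Slot $s$ lies between times $s-1$ and $s$, and $(t,t']$ denotes the slots $t+1,\dots,t'$. If $s$ is the first slot after $t$ in which $p$ is broadcast, a request $(p,t)$ waits $s-t$.

Let $R=\sum r^p_t\ge1$, and let $N$ be $n+T$ plus the number of pairs with $r^p_t>0$. The notation $\tilde O$ hides factors polynomial in $\log N$, $\log R$ and $1/\epsilon$. Arithmetic on reals, including exponentials, square roots and rounding, has unit cost, as does drawing a random number.

LP2 is as follows.

$$\min\sum_{p,t}\sum_{s=t+1}^{T+n}(s-t)\,r^p_t\,x^p_{ts}$$

subject to

$$0\le x^p_{ts}\le y^p_s,\qquad \sum_{s=t+1}^{T+n}x^p_{ts}=1,\qquad \sum_py^p_s\le1 .$$

We write $y^p(I)=\sum_{s\in I}y^p_s$. A *fractional schedule* is a vector $y\ge0$ with $\sum_py^p_s\le1$ for every slot and $y^p(T,T+n]=1$ for every page. These are the feasible $y$ of LP2. We store them as lists of nonzero entries.

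Given $y$, the best $x$ assigns to each request the first unit of its page that follows it. The request then costs

$$C_y(p,t)=\sum_{s\ge t}\bigl(1-y^p(t,s]\bigr)^+ .$$

The total cost $C(y)=\sum r^p_tC_y(p,t)$ is convex in $y$. We use the same formula for vectors that violate the capacities. Let $y^*$ be optimal, and put $C^*=C(y^*)=\lambda R$. By [14], $C^*$ is also the value of LP1.

For $\alpha\in[0,1)$, the *$\alpha$-path* of page $p$ [2] broadcasts $p$ in slot $s$ if some number in $\alpha+\mathbb Z$ is greater than $y^p(0,s-1]$ and at most $y^p(0,s]$. These paths form an LP1 flow of cost $C(y)$. We need two simple properties.

*Property 1.* (a) An $\alpha$-path has $\lfloor y^p(I)\rfloor$ or $\lceil y^p(I)\rceil$ broadcasts in any interval $I$. For uniform $\alpha$, the expected number is $y^p(I)$ and the expected wait of $(p,t)$ is $C_y(p,t)$. (b) If a random collection of broadcasts sends $p$ in slot $s$ an expected $u^p_s$ times, then the expected wait of $(p,t)$ is at least $C_u(p,t)$.

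The statements about waits hold because the wait is the number of $s\ge t$ for which $(t,s]$ contains no broadcast of $p$.

*Property 2.* Suppose that $y\ge0$ respects the capacities and gives every request a full unit, possibly after time $T+n$. Then it can be turned into a fractional schedule of no greater cost in nearly linear time.

To see this, keep at most the first unit of each page after time $T$. Pack what is kept to the left, in order, starting from slot $T+1$. Nothing moves later. Then fill the rest of $(T,T+n]$ with the missing amounts.

## 3 Formulation by pieces

Sections 3 to 5 describe one round of the algorithm. Fix $0<\delta\le1/16$, which will be a constant multiple of $\epsilon$, and a current fractional schedule $y$ with $\tilde O(N)$ nonzero entries.

Let $\nu$ be the power of two with $2n\le\nu<4n$. Let $H=2^L$ be the least power of two that is at least $\max(T+n,\nu)$. A *dyadic interval* is an interval $(i2^k,(i+1)2^k]\subseteq(0,H]$.

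Fix a page and omit it from the notation. For $t\le T$, let $d(t)$ be the least $d$ with $y(t,t+d]\ge1/2$. Then $t+d(t)$ is nondecreasing in $t$, and

$$C_y(p,t)\ge d(t)/2. \tag{1}$$

Put $a_0=0$ and $a_{k+1}=a_k+d(a_k)$, stopping at the first $a_m>T$. The intervals $(a_k,a_{k+1}]$ are the *cells* of the page. Each has $y$-mass between $1/2$ and $3/2$.

**Lemma 1.** *In nearly linear time we can find for each page cuts $0<g_1<g_2<\cdots\le T$ and deadlines $e_i\le T+n$ such that:*

*(a) $g_i<e_i\le g_{i+1}$ and $y(g_i,e_i]\ge2$;*

*(b) $e_i-g_i\le18\max(g_i-t,\ d(t))$ for every $t<g_i$;*

*(c) each interval into which the cuts divide $(0,T+n]$ meets $O(L)$ cells.*

*Proof.* Write $d_k=d(a_k)$. Call $k\le m-5$ *good* if $d_{k+1},\dots,d_{k+4}\le2d_k$. From an index $k\le m-5$ that is not good, we can move forward by at most 4 and more than double $d_k$. Since $d_k\le2^L$, there is a good index in $[k,k+4L]$ whenever $k+4L\le m-5$.

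Choose the first good index that is at least 1. Then repeatedly choose the first good index that exceeds the previous one by at least 5. For each chosen $k$, put $g=a_k+\lfloor d_k/2\rfloor$ and $e=a_{k+5}$. This gives (c). It also gives (a), because $(g,e]$ contains four whole cells.

We have $e-g\le9d_k$. If $t<a_k$, then $g-t\ge d_k/2$. If $a_k\le t<g$, then $d(t)\ge a_{k+1}-t\ge d_k/2$. This proves (b). □

Let $q=\lceil1/\delta\rceil$. Choose a residue modulo $q$ uniformly at random, and *select* the cuts whose index has this residue. The selected cuts of a page divide $(0,T+n]$ into *pieces*. A piece $(g,g']$ *owns* the requests for its page with $g\le t<g'$. Let $M$ be the number of pieces over all pages. By Lemma 1(a), $M=O(N)$.

Next we group the slots. For each page, mark the times $0$ and $T+n$, its request times, and its selected cuts and their deadlines. The *bins* of the page are the maximal dyadic intervals $(s,s']\subseteq(0,T+n]$ such that

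- no marked time lies strictly between $s$ and $s'$, and
- $s'-s\le\max(1,\delta(s-t))$ for every request time $t\le s$ of the page.

The bins of a page partition $(0,T+n]$. Between two consecutive marks there are $O(1/\delta)$ bins of each length. Indeed, the parent of such a bin either straddles one of the two marks, or starts within $1/\delta$ times its own length of the left mark. Hence there are $O(NL/\delta)$ bins in all.

Let $B=\Theta(L^2/\delta^2)$, with a large enough constant. A *plan* for a piece is a set $P$ of at most $B$ of its bins, subject to two conditions.

- If the piece starts at a cut $g$ with deadline $e$, then $P$ has a bin inside $(g,e]$.
- If the piece is the last one of its page, then every request that it owns is followed by a bin of $P$.

An owned request is charged the time until the end of the first bin of $P$ that follows it. If there is no such bin, it is charged the time until the deadline of the cut that ends the piece. Group the requests according to the bin to which they are charged, with the leftover requests forming one more group. Round each nonzero group total up to a power of $1+\delta$, and let $w(P)$ be the sum.

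Suppose that we choose any plan for each piece and broadcast the page anywhere in each chosen bin. Then no request waits longer than its charge. In this sense the pieces are independent.

Let $\pi=(\pi_1,\dots,\pi_M)$ consist of one probability distribution on plans for each piece. Write $w(\pi)$ for the expected total charge. For a dyadic interval $I$, let $\ell_I(\pi)$ be the expected number of chosen bins contained in $I$, over all pages. Both are linear in $\pi$.

**Lemma 2.** *For every choice of the residue there is a $\pi^*$ with $\ell_I(\pi^*)\le|I|$ for all dyadic $I$. Averaged over the residue,*

$$\mathbb E\,w(\pi^*)\le\tfrac12\bigl(C(y)+C^*\bigr)+O(\delta)\,C(y).$$

*Proof.* Let $\bar y=(y+y^*)/2$. By convexity, $C(\bar y)\le\frac12(C(y)+C^*)\le C(y)$. For each page, take an $\alpha$-path of $\bar y$ with $\alpha$ uniform. We turn it into plans in three steps.

*Cutting.* Since $\bar y\ge y/2$, the path has a broadcast in every interval $(g_i,e_i]$. So a request at time $t$ can still be waiting only at the first cut $g$ after $t$. Suppose that it is waiting there and that $g$ is selected. Its wait $\omega$ exceeds $g-t$, and charging it until the deadline of $g$ adds at most $e-g$. By Lemma 1(b) and (1),

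$$e-g\le18\bigl(\omega+2C_y(p,t)\bigr).$$

The cut is selected with probability $1/q\le\delta$, independently of $\alpha$. The expected total increase is therefore at most $18\delta(C(\bar y)+2C(y))\le54\delta\,C(y)$.

*Thinning.* Working from right to left, divide each cell $(a_k,a_{k+1}]$ into $O(L/\delta)$ parts $(s,s']$ with $s'-s\le\max(1,\delta(a_{k+1}-s'))$. Divide also at the selected cuts, and let the slots after $a_m$ form one more part. Keep only the first and the last broadcast in each part.

A piece now has $O(qL\cdot L/\delta)\le B$ broadcasts, and it still has one in each required interval. A request is affected only if it arrives at a time $t$ strictly inside a part of some cell and is served in that part. Its extra delay is at most

$$s'-s\le\delta(a_{k+1}-t)\le\delta\,d(t)\le2\delta\,C_y(p,t).$$

*Binning.* Replace each remaining broadcast by the bin that contains it. This gives a plan for each piece. By the definition of bins, each charge grows by a factor of at most $1+\delta$. Rounding the group totals costs another such factor.

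Let $\pi^*$ be the resulting distributions. The cost bound follows by adding the losses. A chosen bin inside $I$ contains a broadcast of the original path, so $\ell_I(\pi^*)\le\sum_p\bar y^p(I)\le|I|$. □

## 4 Restoring feasibility

We will only find a $\pi$ whose *overflows* $o_I=(\ell_I(\pi)-|I|)^+$ are small. We now show that an overflow can be removed at the expense of nearby requests only.

Call the dyadic intervals of length $\nu$ *frames*. For a frame $F=(s,s+\nu]$, let $W_F$ be the number of requests that arrive at times in $[s-n/\delta,\ s+\nu)$. Write $F^-$ and $F^+$ for the previous and the next frame. Any quantity attached to a frame that does not exist is 0.

Put $V_F=W_F+W_{F^+}$. Each request is counted in at most $3/\delta$ of the $W_F$, so

$$\sum_FV_F\le6R/\delta. \tag{2}$$

For a dyadic interval $I$ inside a frame $F$, put $V_I=V_F$. For a longer dyadic interval, let $V_I$ be the average of $V_F$ over the frames that it contains. Define

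$$Q(\pi)=\sum_IV_I\,o_I^2,\qquad\mu=\frac{441L^2R}{\delta^2C(y)},\qquad f(\pi)=w(\pi)+\mu Q(\pi).$$

**Lemma 3.** *Given the probability with which $\pi$ chooses each bin, we can compute in time $\tilde O(N)$ a fractional schedule $y'$ with $O(NL/\delta)$ nonzero entries and*

$$C(y')\le(1+12\delta)f(\pi)+\delta\,C(y).$$

*Proof.* Regard the probability of a bin as an amount of its page. We place these amounts in slots, discard some of the mass, and pass the rest through a queue.

*Placing.* We push the mass of each bin down the tree of dyadic intervals, starting at the root. Let $u(I)$ be the total mass that ends up in $I$, and let $\varphi_I=(u(I)-|I|)^+$. At $I$, we divide the mass that comes from $I$ and its ancestors between the two children $I_1,I_2$ so that

$$\ell_{I_i}\le u(I_i)\le\max(\ell_{I_i},|I_i|)+\varphi_I/2 .$$

This is possible because the lower bounds sum to at most $u(I)$ and the upper bounds sum to at least $u(I)$. At most one entry has to be split at each $I$.

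We obtain a vector $u$ in which the mass of each bin lies inside that bin. By Property 1(b), $C(u)\le w(\pi)$. Moreover $\varphi_{I_i}\le o_{I_i}+\varphi_I/2$, so $\varphi_I\le\sum_{I'\supseteq I}o_{I'}|I|/|I'|$. By Cauchy–Schwarz,

$$\varphi_I^2\le2\sum_{I'\supseteq I}o_{I'}^2\,|I|/|I'| .$$

Let $\Delta_F=2L\max_{I\subseteq F}\varphi_I$, where $I$ is dyadic. Every interval in $F$ is a disjoint union of at most $2L$ dyadic intervals, so its mass exceeds its length by at most $\Delta_F$. The last display and the definition of $V_I$ give

$$\sum_FV_F\Delta_F^2\le8L^2Q(\pi). \tag{3}$$

*Discarding.* Put

$$\Delta'_F=\min(\Delta_F,n),\qquad\theta_F=\max(\Delta'_{F^-},\Delta'_F)/n,\qquad\beta_F=\Delta'_{F^-}+\Delta'_F .$$

In each frame, let $\bar u$ consist of the last unit of each page in that frame, or all of the page's mass if it has less. Put $u'=(1-\theta_F)u+\theta_F\bar u$ on $F$.

Let $\sigma_F$ be the fraction of a given request that $u$ serves in $F$. Since the last unit is always kept, $u'$ serves the same fraction in $F$. Since $u'\ge(1-\theta_F)u$ on $F$, the unserved fraction after any slot of $F$ grows by at most $\theta_F\sigma_F$. So the cost of the request grows by at most

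$$\sum_F\nu\theta_F\sigma_F\le4\sum_F\beta_F\sigma_F .$$

*Queueing.* Feed $u'$ into a first-in first-out queue that sends one unit per slot. We claim that the backlog is at most $\Delta'_F$ at the end of $F$, and at most $\beta_F$ throughout $F$.

Every interval $I\subseteq F$ has $u'(I)\le|I|+\Delta'_F$. If $\Delta_F\le n$, this holds because $u'\le u$. Otherwise $\theta_F=1$ and $u'(F)\le n$. Since $\bar u(F)\le n$ and $\nu\ge2n$, in both cases we also have

$$u'(F)\le\nu+\Delta'_F-\theta_Fn\le\nu+\Delta'_F-\Delta'_{F^-}.$$

The backlog after a slot of $F$ is either the excess of an interval inside $F$, or the backlog entering $F$ plus the excess of a prefix of $F$. The claim follows by induction on the frames.

If $\beta_F\ge1/2$, mass that arrives in $F$ is delayed by at most $\lceil\beta_F\rceil\le2\beta_F$. If $\beta_F<1/2$, a slot leaves a backlog only when more than $1/2$ unit arrives in it. We then hold back the same fraction of every page that arrives in that slot. This fraction is at most $2\beta_F$, and it is sent in the next slot. In both cases, the mass of each page in each slot is delayed by at most $2\beta_F$ on average. Queueing therefore adds at most $2\sum_F\beta_F\sigma_F$ to the cost of a request.

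Apply Property 2 to the output of the queue to obtain $y'$. The bounds on time and on the number of entries follow from the construction.

*Total cost.* A request pays at most $6\sum_F\beta_F\sigma_F$ more than under $u$. If $F$ starts more than $n/\delta$ after the request, then $6\beta_F\le12n$ is at most $12\delta$ times the wait of the fraction $\sigma_F$. Such frames contribute at most $12\delta\,C(u)$ in total. By (2), (3) and Cauchy–Schwarz, the other frames contribute at most

$$6\sum_FW_F\beta_F\le6\sum_FV_F\Delta_F\le42L\sqrt{RQ(\pi)/\delta}\le\delta\,C(y)+\mu Q(\pi).$$

This proves the lemma. □

## 5 Algorithm to obtain a fractional solution

It remains to minimize $f$. The formula for $f$ defines a convex differentiable function of an arbitrary real vector $\pi$. The next lemma is the source of the factor $\sqrt n$.

**Lemma 4.** *We can compute numbers $K_j>0$ with $\sum_jK_j=\tilde O\bigl(C(y)+nR^2/C(y)\bigr)$ such that, whenever $h$ is supported on the plans of piece $j$,*

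$$f(\pi+h)\le f(\pi)+\langle\nabla f(\pi),h\rangle+\tfrac12K_j\|h\|_1^2 .$$

*Proof.* The error of the linear approximation is at most $\mu\sum_IV_I\ell_I(h)^2$. For each of the $L+1$ dyadic lengths, take the largest $V_I$ among the intervals of that length that meet piece $j$. Let $S_j$ be the sum of these maxima. A plan $P$ has at most $B$ bins, so $\sum_IV_I\ell_I(P)^2\le B^2S_j$. By the triangle inequality, the error is at most $\mu B^2S_j\|h\|_1^2$. We take $K_j=2\mu B^2S_j+C(y)/M$.

Consider an interval $I$ with $|I|\ge\nu$. Apart from at most two pieces per page, every piece that meets $I$ lies inside $I$ and starts at a cut. Such a piece has $y$-mass at least 2. So at most $2n+|I|/2\le2|I|$ pieces meet $I$.

Apply this to the frames for lengths up to $\nu$, and to the intervals themselves for greater lengths. Each length then contributes at most $2\nu\sum_FV_F$ to $\sum_jS_j$. By (2), $\sum_jS_j=O(LnR/\delta)$, and the lemma follows. □

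We use the accelerated coordinate method of Fercoq and Richtárik [8], with relative entropy in place of squared distance. The step sizes first grow geometrically, which removes the dependence on a good starting point; see [18] for a similar device. We give the short analysis.

Let $\pi^0=z^0$ be uniform on the plans of each piece. Let $A_0\le1$ be the reciprocal of an upper bound on $f(\pi^0)$. Such a bound is polynomial in $N$, $R$ and $1/\delta$. Step $k\ge1$ is as follows.

1. Put $\eta_k=\min(A_{k-1},\sqrt{A_{k-1}})/M$ and $A_k=A_{k-1}+\eta_k$.
2. Put $\rho=(A_{k-1}\pi^{k-1}+\eta_kz^{k-1})/A_k$ and $G=\nabla f(\rho)$.
3. Choose a piece $j$ uniformly. Let $z^k_j(P)$ be proportional to $z^{k-1}_j(P)\exp(-M\eta_kG_j(P)/K_j)$. The other pieces keep their distributions.
4. Put $\pi^k=\rho+(M\eta_k/A_k)(z^k-z^{k-1})$.

**Lemma 5.** *Every $\pi^k$ consists of probability distributions. For a computable $k=\tilde O(M(1+\sqrt n/\lambda))$, we have $\mathbb E f(\pi^k)\le w(\pi^*)+\delta\,C(y)$.*

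*Proof.* Unrolling steps 2 and 4 gives

$$A_k\pi^k=\bigl(A_0-(M-1)\eta_1\bigr)z^0+\sum_{i=1}^{k-1}\bigl(M\eta_i-(M-1)\eta_{i+1}\bigr)z^i+M\eta_kz^k .$$

We have $\eta_1\le A_0/M$ and $\eta_{i+1}/\eta_i\le A_i/A_{i-1}\le1+1/M$. So the coefficients are nonnegative, and they sum to $A_k$. This proves the first statement.

Let $D_k=\sum_jK_j\,\mathrm{KL}(\pi^*_j\|z^k_j)$. Using Lemma 4, the bound $M^2\eta_k^2\le A_k$ and Pinsker's inequality, we get

$$A_kf(\pi^k)\le A_kf(\rho)+M\eta_k\langle G_j,z^k_j-z^{k-1}_j\rangle+K_j\,\mathrm{KL}(z^k_j\|z^{k-1}_j).$$

The update in step 3 satisfies the identity

$$M\eta_k\langle G_j,z^k_j-\pi^*_j\rangle+K_j\,\mathrm{KL}(z^k_j\|z^{k-1}_j)=D_{k-1}-D_k .$$

Combine the two and average over $j$. Step 2 and the convexity of $f$ then give

$$\begin{aligned}\mathbb E\bigl[A_kf(\pi^k)+D_k\bigr]&\le A_kf(\rho)+\eta_k\langle G,\pi^*-z^{k-1}\rangle+D_{k-1}\\&=A_{k-1}\bigl(f(\rho)+\langle G,\pi^{k-1}-\rho\rangle\bigr)+\eta_k\bigl(f(\rho)+\langle G,\pi^*-\rho\rangle\bigr)+D_{k-1}\\&\le A_{k-1}f(\pi^{k-1})+\eta_kf(\pi^*)+D_{k-1}.\end{aligned}$$

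Since $f(\pi^*)=w(\pi^*)\ge0$, induction yields $\mathbb Ef(\pi^k)\le w(\pi^*)+(1+D_0)/A_k$.

A piece has at most $(H+1)^B$ plans, so $D_0\le B\ln(H+1)\sum_jK_j$. We stop when $A_k$ reaches

$$A=\frac{1+B\ln(H+1)\sum_jK_j}{\delta\,C(y)} .$$

By Lemma 4 and $C(y)\ge\lambda R$, we have $A=\tilde O(1+n/\lambda^2)$. While $A_k<1$, it grows by the factor $1+1/M$ per step. Afterwards $\sqrt{A_k}$ grows by at least $1/(3M)$ per step. So $O(M(1+\log(1/A_0)+\sqrt A))$ steps suffice. □

A piece has too many plans to list. As in [19], we handle them as paths.

**Lemma 6.** *After $\tilde O(N)$ preprocessing, each step takes expected time $\tilde O(N/M)$. The bin probabilities of $\pi^k$ can be read off in time $\tilde O(N)$.*

*Proof.* Put $b^k=A_k(\pi^k-z^k)$. Then

$$\rho=z^{k-1}+b^{k-1}/A_k,\qquad b^k=b^{k-1}+(M\eta_k-A_k)(z^k-z^{k-1}).$$

Thus a step changes $z$ and $b$ in one piece only. For these two vectors we store just the value on each bin and the loads $\ell_I$. A bin lies in at most $L+1$ dyadic intervals. So we can read or update everything that depends on one bin in time $O(L)$.

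The gradient is

$$G_j(P)=w(P)+\sum_{J\in P}2\mu\sum_{I\supseteq J}V_I\,o_I(\rho).$$

Hence $z_j(P)$ is always proportional to $\exp(-\gamma_jw(P)-\sum_{J\in P}\xi_J)$, for numbers $\gamma_j$ and $\xi_J$ that we maintain. We must compute the probability of each bin under this distribution.

The charge $w(P)$ is a sum of terms that depend on the first bin, on the last bin, or on two consecutive bins $J<J'$. The conditions on a plan concern only its size and its first and last bins. For each bin $J'$ and each $i\le B$, we compute the total weight of the partial plans with $i$ bins that end in $J'$. This is a sum over the preceding bin $J$.

For fixed $J'$, the term for $(J,J')$ is monotone in $J$. Because of the rounding, it takes only $O(\log(RH)/\delta)$ values. So the sum splits into that many ranges of $J$, which we find beforehand by binary search and evaluate with prefix sums. The term is also monotone in $J'$, so the backward sums are computed in the same way. The empty plan, if allowed, is treated separately. The forward and backward sums give all bin probabilities.

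The work is $\tilde O(1)$ per bin of the piece, and a uniformly chosen piece has $\tilde O(N/M)$ bins in expectation. □

**Theorem 7.** *For $0<\epsilon\le1$, a randomized algorithm computes a feasible solution of LP2 in $\tilde O(N(1+\sqrt n/\lambda))$ expected real arithmetic operations. The solution is given by the $\tilde O(N)$ nonzero entries of $y$. With probability at least $1-1/N$, its cost is at most $1+\epsilon$ times the common optimum of LP1 and LP2.*

*Proof.* Start from the round-robin schedule, whose cost is at most $nR\le nC^*$. In each round, form the pieces for the current $y$, run the steps of Lemma 5, and replace $y$ by the schedule $y'$ of Lemma 3. By Lemmas 5 and 6, a round takes the stated time.

By Lemmas 2, 3 and 5, there is an absolute constant $\kappa\ge1$ such that

$$\mathbb E\,C(y')\le\tfrac12\bigl(C(y)+C^*\bigr)+\kappa\delta\,C(y).$$

With $\delta=\epsilon/(16\kappa)$ this gives

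$$\mathbb E\,C(y')-C^*\le\tfrac34\bigl(C(y)-C^*\bigr)+\epsilon C^*/16 .$$

After $O(\log(2n/\epsilon))$ rounds, the expected excess over $C^*$ is at most $\epsilon C^*/2$. The excess is nonnegative, so it is at most $\epsilon C^*$ with probability at least $1/2$. Repeat the whole algorithm $O(\log N)$ times and return the cheapest result. Costs can be evaluated in nearly linear time with prefix sums. □

## 6 Algorithm to obtain an integral solution

We follow the discrepancy approach of [3] and the digit-by-digit rounding of [15]. To keep the time nearly linear, we use the following result of Alweiss, Liu and Sawhney [1]. Given $a$ vectors in $\mathbb R^b$ of Euclidean norm at most 1, a randomized algorithm assigns signs to them in time linear in the input size. With probability at least $1/2$, the signed sum has $\ell_\infty$-norm $O(\log(2ab))$.

**Theorem 8.** *A randomized algorithm computes a 1-speed schedule in $\tilde O(N(1+\sqrt n/\lambda))$ expected real arithmetic operations. With probability at least $1-1/N$, its average response time is $O(\lambda+\log^3N)$.*

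*Proof.* Take $y$ from Theorem 7 with $\epsilon=1$, and select all the cuts of Lemma 1. Each piece has $y$-mass $O(L)$. For each piece, consider the restrictions of the $\alpha$-paths of $y$ to that piece. They have $O(L)$ broadcasts each. Their number is linear in one plus the number of nonzero entries of the piece, so we can list them all.

Charge each owned request its wait, or the time until the next deadline if it is not served within the piece. Every path has a broadcast between a cut and its deadline, so the charges bound the waits however the paths are combined. The cutting step of Lemma 2, with $\bar y=y$ and $q=1$, shows that the expected total charge is at most $55C(y)$ for uniform $\alpha$.

Let $2^h$ be the least power of two that is at least $M$. Restrict $\alpha$ to a randomly shifted grid of spacing $2^{-h}$, and retry until the mean charge is at most $110C(y)$. All path probabilities are now multiples of $2^{-h}$. The expected number of broadcasts in any interval has changed by at most $M2^{-h}\le1$.

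For $i=h,\dots,1$, consider the paths whose probability is an odd multiple of $2^{-i}$. Each piece has an even number of them, and we pair them within the piece. For each pair, form the vector of the differences between their numbers of broadcasts in the dyadic intervals. By Property 1(a) its entries lie in $\{0,\pm1\}$, and it has $O(L^2)$ nonzero entries.

By [1], with retries, we find signs whose signed sum has all entries $O(L^2)$. Within each pair, move probability $2^{-i}$ in the direction given by the sign. Reversing all signs if necessary, we ensure that the total charge does not increase. All probabilities are now multiples of $2^{-(i-1)}$.

At the end each piece has a single path. Summing the errors over $i$, every dyadic interval $I$ has at most $|I|+O(L^2)$ broadcasts. Hence every interval $I$ has at most $|I|+O(L^3)$. A first-in first-out queue makes the schedule feasible and delays each broadcast by $O(L^3)$. The total response time is at most $110C(y)+O(L^3)R$. □

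## 7 Equivalence of the exact relaxation and linear programming

Finally we show that the constraints which prevent the use of min-cost flow make the exact problem fully general. Results of this kind are known for two-commodity flow [12, 6] and for the relaxations of several NP-hard problems [17]. The encoding of coefficients in the proof of Theorem 10 is standard in that work.

A *partition system* consists of $k$ partitions of $\{1,\dots,n\}$, with an integer target $0\le b_S\le|S|$ for each part $S$. The targets in each partition sum to $n/2$. A *solution* is a vector $x\in[0,1]^n$ with $x(S)=b_S$ for every part.

**Lemma 9.** *From a partition system we can construct an instance with $N,R=O(kn)$ and an integer $C_0\le C^*$, such that $C^*=C_0$ if and only if the system has a solution. In that case, the amounts of the pages in the first $n/2$ slots of any optimal fractional schedule form a solution.*

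*Proof.* Divide time into phases of $n/2$ slots. Phases $2i-1$ and $2i$ are divided into windows, one for each part $S$ of partition $i$, in the same order in both phases. The window of $S$ has length $b_S$ in the odd phase and $|S|-b_S$ in the even phase. In each of the first $2k$ phases, every page is requested once, at the start of the window of its part.

Consider the $n$ requests of phase $j$. They are for different pages, so a slot serves at most one unit of them in total. None is served before phase $j$. Their total cost is therefore at least the cost of serving one unit in each of the $n$ slots of phases $j$ and $j+1$. Let $C_0$ be the sum of these bounds over $j$.

Suppose that $x$ is a solution. Spread $x_p$ units of page $p$ evenly over its window in each odd phase, and $1-x_p$ units in each even phase. In phase $2k+1$, spread $x_p$ units over the whole phase. Every slot of these phases is full and every bound is attained. By Property 2, $C^*=C_0$.

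Conversely, suppose that the cost is $C_0$. For each $j\le2k$, the slots of phases $j$ and $j+1$ are then full, and all their mass serves requests of phase $j$. So every page has exactly one unit in these two phases, and it has none in phase $j$ before its request. Thus page $p$ has the same amount $x_p$ in all odd phases, and $1-x_p$ in all even phases.

Let $U$ be the union of the first few parts of a partition, and let $b_U$ be the sum of their targets. The windows of these parts are filled by pages of $U$ alone. The odd phase gives $x(U)\ge b_U$, and the even phase gives $|U|-x(U)\ge|U|-b_U$. Hence $x(U)=b_U$ for every such $U$, and $x$ is a solution. □

**Theorem 10.** *Let $Ax=b,\ x\ge0$ be a system whose nonzero entries are integers of total binary length $\ell$. In time $\tilde O(\ell)$ we can construct an instance with $N,R=O(\ell)$ and an integer $C_0$, such that the system is feasible if and only if the optimum of LP1 and LP2 equals $C_0$. In that case any optimal solution of LP2 yields a solution of the system.*

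*Proof.* Discard empty rows and columns. Move terms so that both sides of each equation have nonnegative coefficients. If the system is feasible, Cramer's rule gives a solution with entries at most $2^\ell$, for which each side is at most $2^{2\ell}$. After scaling the variables and the constants by $2^{-2\ell}$, we may therefore confine all variables and partial sums to $[0,1]$.

Generate $2^{-2\ell}$ from 1 by repeated halving, each product by Horner's rule on the binary digits of its coefficient, and each side by repeated addition. This uses $O(\ell)$ equations of the forms $u=0$, $u=1$, $u=v$ and $u+v=w$. Chains of copies ensure that the variables within an equation are distinct and that each variable occurs $O(1)$ times.

Introduce complements by equations $w+w'=1$. Every equation can then be written as $x(S)=1$ with $|S|\le3$; for example, $u+v=w$ becomes $u+v+w'=1$. Color the equations greedily with $O(1)$ colors, so that equations of the same color have disjoint sets $S$.

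Give every variable $u$ a new twin $\bar u$. One partition consists of the pairs $\{u,\bar u\}$, each with target 1. Each color gives one more partition. Its parts are the sets $S$ of that color with target 1, their twin sets with target $|S|-1$, and the remaining pairs with target 1. This partition system is equivalent to the equations and has $k=O(1)$. Now apply Lemma 9. □
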